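# ON THE GROWTH OF UNIFORMLY QUASICONVEX FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

MATHEMATICS

2027

## Abstract

Let $f$ be a real-valued uniformly quasiconvex functional on a normed space of dimension at least two. We show that upper bounds on $f$ force lower bounds. If $f(x)\le\Phi(\|x\|)$, with $\Phi$ positive and nondecreasing, and $\int^\infty dr/\sqrt{\Phi(r)}=\infty$, then all sublevel sets of $f$ are bounded. If $f$ is bounded below and is $O(\|x\|^p)$ at infinity, $p\ge2$, then it grows at least like $\|x\|^{1+2/p}$. In Hilbert space both the integral condition and the exponent are exact. For functionals bounded below on $\mathbb R^n$, $n\ge2$, we give an integral test for growth along almost every ray. We also bound the volumes of their sublevel sets; the bound is attained for the Euclidean norm and holds at high levels for every norm.

## Full Text

**1°.** Let $E$ be a real normed space with $\dim E\ge2$. A functional $f:E\to\mathbb R$ is called **uniformly quasiconvex** ($^{1,2}$) if the sets $K_t=\{x:f(x)\le t\}$ are convex and for every $\tau>0$ there is $\delta(\tau)>0$ such that

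$$f\Big(\frac{x+y}{2}\Big)\le\max\{f(x),f(y)\}-\delta(\tau)\qquad\text{for }\|x-y\|\ge\tau. \tag{1}$$

We write $f^*=\inf_E f$, and $\rho(x,Q)$ for the distance from $x$ to a set $Q$.

Levitin and Polyak (($^1$), Theorem 1) proved that generalized minimizing sequences of a lower semicontinuous uniformly quasiconvex functional on a closed convex subset $Q$ of a reflexive space converge. They made two further assumptions: $f$ is bounded below on $Q$, and either $Q$ or all the $K_t$ are bounded. They observed that uniformly *convex* functionals satisfy these assumptions automatically, because such functionals grow at least quadratically. We ask how much of that observation follows from (1) alone.

Quadratic growth is known in two other cases. Grelier and Raja ($^3$) proved it for functionals that are uniformly convex at one scale and have a proper convex envelope. Lara ($^4$) and Nam and Sharkansky ($^5$) proved it for strongly quasiconvex functionals, where $\delta(\tau)\ge c\tau^2$ at all scales (in ($^5$), assuming lower semicontinuity at a point). Condition (1) is much weaker: on the line it is satisfied by $x$ and by $|x|$. With a second dimension, the answer turns out to depend on how fast $f$ is allowed to grow.

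**Theorem 1.** *Let $\Phi$ be positive and nondecreasing on $[0,\infty)$.*

*a) If*

$$\int_0^\infty\frac{dr}{\sqrt{\Phi(r)}}=\infty, \tag{2}$$

*then every uniformly quasiconvex $f$ with $f(x)\le\Phi(\|x\|)$ has bounded sets $K_t$.*

*b) If the integral converges and $E$ is a Hilbert space, there are a continuous uniformly quasiconvex $f$ and a unit vector $u$ such that $f(x)\le\Phi(\|x\|)$ for all $x$ and $f(ru)\le-r^2$ for all $r\ge0$.*

Bounded closed convex sets in a reflexive space are weakly compact, so we obtain the following.

**Corollary.** *Let $E$ be reflexive and let $f$ be lower semicontinuous and uniformly quasiconvex, with a majorant satisfying* (2). *Then both further assumptions of* ($^1$), *Theorem 1, hold for every $Q$.*

For example, the majorant $C(1+r^2)\log^\alpha(2+r)$, $\alpha\ge0$, satisfies (2) exactly when $\alpha\le2$.

**Theorem 2.** *Let $\Phi(r)=r^2\omega(r)$, where $\omega\ge1$ is continuous and nondecreasing on $[0,\infty)$.*

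*a) If $f$ is uniformly quasiconvex and bounded below, and $f(x)\le C\Phi(\|x\|)$ for large $\|x\|$, then*

$$\liminf_{\|x\|\to\infty}\frac{f(x)}{\|x\|\,\Phi^{-1}(\|x\|^2)}>0. \tag{3}$$

*b) If $E$ is a Hilbert space, there is a continuous convex uniformly quasiconvex $f$ with $0\le f(x)\le\Phi(\|x\|)$ for which the lower limit* (3) *is finite.*

**Remark 1.** Thus, for functionals bounded below, growth of order at most $p\ge2$ forces growth of order at least $1+2/p$. In particular, *a lower semicontinuous uniformly quasiconvex functional on a reflexive space that satisfies $f(x)\le C(1+\|x\|^2)$ also satisfies $f(x)\ge c\|x\|^2$, $c>0$, for large $\|x\|$.* Without a majorant, part b) shows that no fixed superlinear rate is guaranteed, even for convex $f$.

The next two theorems need no majorant. They show that quadratic growth nearly survives along most rays, and survives in the sense of volume.

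**Theorem 3.** *Let $E=\mathbb R^n$, $n\ge2$, let $\varepsilon(r)>0$ be nonincreasing and tend to zero, and put*

$$I=\int^\infty\frac{\varepsilon(r)^{n-1}}{|\log\varepsilon(r)|}\,\frac{dr}{r}.$$

*a) If $I<\infty$, then every uniformly quasiconvex $f$ that is bounded below satisfies $f(ru)/(r^2\varepsilon(r))\to\infty$ as $r\to\infty$, for almost every unit vector $u$.*

*b) If $I=\infty$, there is a convex uniformly quasiconvex $f\ge0$ such that $\liminf_{r\to\infty} f(ru)/(r^2\varepsilon(r))=0$ for every unit vector $u$.*

**Theorem 4.** *Let $E$ have finite dimension $n\ge2$ and unit ball $B$. Let $f$ be uniformly quasiconvex and bounded below, fix $\tau>0$, and put $L_j=\{x:f(x)<f^*+j\delta(\tau)\}$. If $n=2$ or the norm is Euclidean, then for all integers $j\ge1$*

$$\operatorname{vol}L_j\le(j\tau^2/4)^{n/2}\operatorname{vol}B. \tag{4}$$

*In all other cases* (4) *holds for $j\ge j_E$, even with its right side multiplied by a constant $c_E<1$. Here $j_E$ and $c_E$ depend only on $E$.*

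**Remark 2.** For a Euclidean norm, $f(x)=\|x\|^2$ with $\delta(\tau)=\tau^2/4$ gives equality in (4). We do not know whether (4) holds for all $j$ in every norm.

**Remark 3.** Theorems 1a, 2a, 3a and 4 use (1) for a single $\tau$ only. The examples satisfy it for all $\tau$.

The method comes from motion by curvature. Inequality (1) is a one-sided form of the dynamic programming equation of the game by which Kohn and Serfaty ($^6$) approximate that motion. The closest result known to us is due to Wang ($^7$). He showed that entire convex solutions of the level set flow equation have a quadratic upper bound, by combining an area estimate with an estimate for the widening of thin level sets. Lemmas 1 and 2 below are discrete counterparts of these two steps, for an inequality in place of an equation. Lemma 2 is a form of Holditch's theorem ($^8$); an area argument of this kind was applied to moduli of convexity by Nordlander ($^9$). Condition (2) has the form of the Keller–Osserman condition, but we use nothing from that theory.

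**2°.** We first prove the lower bounds. Replacing $f(x)$ by $f(\tau x/2)/\delta(\tau)$, we obtain

$$\max\{f(x+v),f(x-v)\}\ge f(x)+1\qquad\text{for }\|v\|\ge1. \tag{5}$$

We call such a functional **normalized**. Iterating (5) shows that $f$ is unbounded above.

**2.1.** The first lemma says that a long sublevel set loses width slowly as the level decreases.

**Lemma 1.** *Let $f$ be normalized, $0,x\in K_t$, $\|x\|=R\ge8$, $\|y\|\le R$, and $f(y)\le t+T$ with $T\ge0$. Then*

$$\frac x2+\theta y\in K_t\qquad\text{for }0\le\theta\le\frac1{30}\,e^{-90T/R^2}.$$

**Proof.** Let $N$ be the largest even integer not exceeding $R/2$. Then $N\ge4$ and $R\le3N$. Put $J=\lceil T\rceil$ and

$$\theta_j=\frac1{2\pi}\cos^j\frac\pi N,\qquad p_i^j=\frac iN\,x+\theta_j\sin\frac{\pi i}N\;y\qquad(0\le i\le N,\ 0\le j\le J).$$

We show by induction on $j$ that $p_i^j\in K_{t+J-j}$.

Since $\sin(\pi i/N)\le\pi(1-i/N)$, the points $p_i^0$ lie in the triangle with vertices $0,x,y$, and hence in $K_{t+J}$. The end points $p_0^j=0$ and $p_N^j=x$ always lie in $K_t$. For $0<i<N$, the point $p_i^{j+1}$ is the midpoint of $p_{i-1}^j$ and $p_{i+1}^j$, and

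$$\|p_{i+1}^j-p_{i-1}^j\|\ge\frac{2R}N-\theta_j\frac{2\pi}NR\ge\frac RN\ge2.$$

So (5) gives the induction step.

Thus $x/2+\theta_Jy=p^J_{N/2}\in K_t$. As $\cos\alpha\ge e^{-\alpha^2}$ on $[0,\pi/4]$, we have

$$\theta_J\ge\frac1{2\pi}e^{-90(T+1)/R^2}\ge\frac1{30}e^{-90T/R^2}.$$

Smaller values of $\theta$ follow by convexity, since $x/2\in K_t$. ∎

**Proof of Theorem 1a.** Normalization does not affect (2). Suppose that $K_t$ is unbounded. We may assume $t\ge\max\{0,f(0)\}$, so that $K_t$ contains vectors of every length.

Put $g(r)=\max\{r,\sqrt{\Phi(r)}\}$. By (2) and Cauchy's condensation test,

$$\sum_k\frac{2^k}{g(2^k)}=\sum_k\min\Big\{1,\frac{2^k}{\sqrt{\Phi(2^k)}}\Big\}=\infty,$$

and therefore $\int_1^\infty dr/g=\infty$. Let $\ell_k$ be the length of the interval $\{r\ge0:g(r)\le2^k\}$. It is positive for large $k$, and

$$\sum_{k\ge0}2^{-k}\ell_k\ge\int_1^\infty\Big(\sum_{2^k\ge g(r)}2^{-k}\Big)dr\ge\int_1^\infty\frac{dr}{g(r)}=\infty.$$

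If $\|y\|<\ell_k$, then $\|y\|\le2^k$ and $f(y)\le t+4^k$. Apply Lemma 1 with $R=2^k\ge8$, $T=R^2$ and $\theta=e^{-90}/30$. For unit vectors $u,u'$ it gives

$$2^ku\in K_t,\quad\|u'-u\|<2\theta\,2^{-k}\ell_k\quad\Longrightarrow\quad2^{k-1}u'\in K_t.$$

Fix a large $j$ and a unit vector $w$. Choose $m$ with $\sum_{k=j+1}^m2\theta\,2^{-k}\ell_k>4$, and a unit vector $u$ with $2^mu\in K_t$. The unit circle of a normed plane has length at most 8 (Gołąb's theorem, see ($^{10}$)). Hence $u$ and $w$ are joined on the unit sphere by an arc of length at most 4. Subdividing this arc and applying the implication for $k=m,\dots,j+1$, we get $2^jw\in K_t$.

Since $j$ and $w$ were arbitrary, $K_t=E$. This is impossible because $f$ is unbounded above. ∎

**2.2.** In a plane, $|K|$ denotes area.

**Lemma 2.** *Let $K,K'$ be convex sets in a normed plane with unit disc $D$. If $(x+y)/2\in K'$ whenever $x,y\in K$ and $\|x-y\|\ge2$, then $|K|\le|K'|+|D|$.*

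**Proof.** By approximation from inside, we may assume that $K$ is compact and bounded by a smooth curve $\gamma$ of positive curvature. The maps

$$m(s,t)=\tfrac12(\gamma(s)+\gamma(t)),\qquad v(s,t)=\tfrac12(\gamma(s)-\gamma(t))$$

have the same absolute Jacobian $\mathcal J=\frac14|\det(\gamma'(s),\gamma'(t))|$. Let $W=\{(s,t):\|v(s,t)\|<1\}$.

Every interior point of $K$ bisects some chord, as one sees by turning a chord through it by a half-turn. So each point of $\operatorname{int}K\setminus K'$ has at least two preimages in $W$ under $m$, of the form $(s,t)$ and $(t,s)$. By strict convexity, each nonzero vector has at most two preimages under $v$. The area formula gives $2|K\setminus K'|\le\iint_W\mathcal J\le2|D|$. ∎

Let $f$ be normalized and bounded below, put $L_j=\{f<f^*+j\}$, and let $B$ be the unit ball. Then $L_0=\emptyset$, and the midpoint of any two points of $L_j$ at distance at least 2 lies in $L_{j-1}$. This property passes to plane sections and to linear images in a plane. Lemma 2 and induction give

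$$|L_j\cap P|\le j\,|B\cap P|,\qquad|\Pi L_j|\le j\,|\Pi B| \tag{6}$$

for every two-dimensional subspace $P$ and, when $\dim E<\infty$, every linear map $\Pi$ onto a plane.

Now suppose that $f^*=0$, $\|x\|=R\ge8$, $\|y\|\le R$ and $d=\rho(y,\mathbb Rx)>0$. Put $t=\max\{f(0),f(x)\}$ and $\theta=\frac1{30}e^{-90f(y)/R^2}$. In the plane $P$ spanned by $x$ and $y$, normalize area so that the parallelogram on $x/R$ and $y/d$ has area 1.

The disc $B\cap P$ lies within distance 1 of $\mathbb Rx$, and its chords parallel to $x$ have length at most 2. Hence $|B\cap P|\le4$. By Lemma 1, $K_t$ contains the triangle $0,\ x,\ x/2+\theta y$, whose area is $\theta Rd/2$. Since $K_t\subset L_{\lfloor t\rfloor+1}$, (6) yields $t+1\ge\theta Rd/8$.

Undoing the normalization, we obtain the main inequality. *For every uniformly quasiconvex $f$ with $f^*=0$ there are $c,C>0$ such that*

$$f(x)+C\ge c\,\|x\|\,\rho(y,\mathbb Rx)\exp\Big(-\frac{Cf(y)}{\|x\|^2}\Big)\qquad\text{for }\|x\|\ge C,\ \|y\|\le\|x\|. \tag{7}$$

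**Proof of Theorem 2a.** We may assume $f^*=0$. Given $x$, choose $y$ with

$$\|y\|=\rho(y,\mathbb Rx)=\Phi^{-1}(\|x\|^2)\le\|x\|.$$

To find it, take a plane containing $x$ and a vector of that plane at which a nonzero functional annihilating $x$ attains its norm. Then $f(y)=O(\|x\|^2)$ as $\|x\|\to\infty$, and (7) gives (3). ∎

**2.3.** For Theorem 3 we use the Euclidean norm and first replace $I$ by a series. Fix $q>0$ and $r_1\ge1$ with $\varepsilon(r_1)<1/2$, and put

$$\varepsilon_k=\varepsilon(r_k),\qquad r_{k+1}=r_k\varepsilon_k^{-q}.$$

The $r_k$ grow at least geometrically. The part of $I$ over $[r_k,r_{k+1}]$ lies between

$$q\,\varepsilon_{k+1}^{n-1}\frac{|\log\varepsilon_k|}{|\log\varepsilon_{k+1}|}\qquad\text{and}\qquad q\,\varepsilon_k^{n-1}.$$

Call $k\ge2$ **exceptional** if $\varepsilon_k<\varepsilon_{k-1}^2$. Such an $\varepsilon_k$ is less than half of every earlier term, so $\sum\varepsilon_k^{n-1}$ converges over the exceptional indices. If $k+1$ is not exceptional, the lower bound above is at least $q\varepsilon_{k+1}^{n-1}/2$. Consequently $I<\infty$ if and only if $\sum\varepsilon_k^{n-1}<\infty$.

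**Proof of Theorem 3a.** We show that $f(ru)/(1+r^2\varepsilon(r))\to\infty$ for almost every $u$. For this we may assume $f^*=0$.

Take $q=1/2$ and an integer $\Lambda\ge f(0)$. Let $S_k$ be the set of unit vectors $u$ such that $f(ru)\le\Lambda(1+r^2\varepsilon(r))$ for some $r\in[r_k,r_{k+1}]$. Let $u,u'\in S_k$, with corresponding radii $r\le r'$. By quasiconvexity,

$$f(ru')\le\max\{f(0),f(r'u')\}\le\Lambda(1+r_{k+1}^2\varepsilon_k)\le2\Lambda r^2.$$

For large $k$, (7) with $x=ru$ and $y=ru'$ gives $\rho(u',\mathbb Ru)\le C_\Lambda(\varepsilon_k+r_k^{-2})$. So $S_k$ lies in two opposite caps of total measure $O((\varepsilon_k+r_k^{-2})^{n-1})$. These measures are summable. By the Borel–Cantelli lemma, for every $\Lambda$ almost every $u$ belongs to only finitely many $S_k$. ∎

**3°.** We turn to the examples, in a Hilbert space $E$. It is enough to construct a continuous $f$ such that

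$$\max\{f(x+v),f(x-v)\}\ge f(x)+\tfrac12\|v\|^2\qquad\text{for }\|v\|\le1. \tag{8}$$

Indeed, such an $f$ cannot attain its maximum over a segment at an interior point, so it is quasiconvex. Shortening a segment about its midpoint then gives (1) with $\delta(\tau)=\min\{\tau,2\}^2/8$.

For $R>0$ put

$$h_R(r)=r^2+R^2\quad(0\le r\le R),\qquad h_R(r)=2Rr\quad(r\ge R).$$

This function is convex and nondecreasing in $r$, and nondecreasing in $R$. It satisfies $R^2\le h_R(r)\le R^2+2Rr$, and $h_R(r)\le3Rr$ for $r\ge R/2$.

**3.1. Proof of Theorem 1b.** Put

$$R_k=2^k,\qquad\kappa_k=\inf_{r>0}\frac{\Phi(r)+R_k^2}{2r}.$$

The $\kappa_k$ are nondecreasing, and $\kappa_k=o(R_k^2)$. Since $\Phi$ is nondecreasing and $\sum_k2^k/(a^2+4^k)\le4/a$ for $a>0$,

$$\sum_k\frac{R_k}{\kappa_k}\le2\sum_k\int_0^\infty\frac{R_k\,dr}{\Phi(r)+R_k^2}\le8\int_0^\infty\frac{dr}{\sqrt{\Phi(r)}}<\infty.$$

Choose $k_0\ge1$ with $\sum_{k\ge k_0}R_k/\kappa_k\le1/24$. In particular, $\kappa_k\ge24R_k$ for $k\ge k_0$. Fix a unit vector $u$, and for $k\ge k_0$ set

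$$\alpha_k=12\sum_{k_0\le i<k}\frac{R_i}{\kappa_i}\le\frac12,\qquad e_k(x)=\alpha_k\|x\|-(x,u),\qquad G_k(x)=h_{R_k}(\|x\|)+\kappa_ke_k(x).$$

Let $\varphi(s)=s-1/s$ for $s>0$ and $\varphi(s)=-\infty$ for $s\le0$. Then $\varphi(s)\le s$, and $\varphi(s+a)\ge\varphi(s)+a$ for $a\ge0$. Define

$$f(x)=\sup_{k\ge k_0}\big[\varphi(G_k(x))-2R_k^2\big].$$

The $k$-th term is at most $2\kappa_k\|x\|-R_k^2$. This bound does not exceed $\Phi(\|x\|)$, and it tends to $-\infty$ uniformly on bounded sets. Also $G_k(x)\ge R_k^2-\kappa_k\|x\|>0$ for large $k$. Hence $f$ is finite, is locally a maximum of finitely many terms, is continuous, and satisfies $f(x)\le\Phi(\|x\|)$.

On the ray through $u$,

$$G_k(ru)\le R_k^2+2R_kr-\tfrac12\kappa_kr\le R_k^2-R_kr.$$

So the $k$-th term is finite there only if $R_k>r$, and in that case it is at most $-R_k^2$. Thus $f(ru)\le-r^2$.

It remains to prove (8). Let $k$ be the largest index at which the supremum for $f(x)$ is attained; then $G_k(x)>0$. We claim that $\|x\|<R_k/2$. Otherwise $\kappa_ke_k(x)>-3R_k\|x\|$, and so

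$$\kappa_ke_{k+1}(x)=\kappa_ke_k(x)+12R_k\|x\|>0.$$

As $\kappa_{k+1}\ge\kappa_k$, it follows that

$$G_{k+1}(x)\ge G_k(x)+12R_k\|x\|\ge G_k(x)+6R_k^2.$$

Since $2R_{k+1}^2=2R_k^2+6R_k^2$, the term with index $k+1$ is at least as large as the $k$-th. This contradicts the choice of $k$.

For $\|v\|\le1$ the points $x\pm v$ therefore lie in the ball of radius $R_k$, on which $G_k-\|\cdot\|^2$ is convex. Hence $\max G_k(x\pm v)\ge G_k(x)+\|v\|^2$, and (8) follows. ∎

**3.2.** The remaining examples have sublevel sets that are alternately round and needle-shaped. The needles are modeled on Angenent's oval solution of curve shortening.

**Lemma 3.** *Let $u_k$ be unit vectors, and let $b_k\ge2$, $a_k\ge2b_k$ and $b_{k+1}\ge40a_k^2/b_k$. There is a continuous convex $f\ge0$ satisfying* (8) *such that:*

*a) $f(a_ku)\le6a_kb_k$ whenever $\|u\|=1$ and $\|u-u_k\|\le b_k/(8a_k)$;*

*b) $f(x)\le2\|x\|^2+8a_k^2\|x\|/b_k$ for $b_k/4\le\|x\|\le b_{k+1}/4$, and $f(x)=2\|x\|^2$ for $\|x\|\le b_1/4$.*

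**Proof.** Fix $k$ and omit it from $a_k$ and $b_k$. Write $x=su_k+z$ with $z\perp u_k$. Put $H(s)=h_b(|s|)-b^2$, $A=2a^2\ge8b^2$ and $\kappa=4A/b$. Define the convex functionals

$$F=2H(s)+2H(\|z\|),\qquad G=\max\{\|x\|^2+\kappa\|z\|,\ 2\|x\|^2\}-A,\qquad N=\max\{F,G\}.$$

We have $F\le2\|x\|^2$ and $F\le4b(|s|+\|z\|)\le\min\{6b\|x\|,\ \|x\|^2+A\}$. Also $\kappa^2\ge2A$. These inequalities give the following facts.

- Everywhere, $N\le2\|x\|^2+\kappa\|x\|$.
- If $\|x\|\le b/4$, then $G\le2\|x\|^2=F$, so $N=2\|x\|^2$.
- If $\|z\|\ge b/2$, then $G\ge\|x\|^2+A\ge F$.
- If $\|x\|\ge\kappa$, then $N=G=2\|x\|^2-A$.
- If $\|x\|\le a$ and $\|z\|\le b/8$, then $G\le0$, so $N\le6b\|x\|$.

We check (8) for $N$. If $N(x)=G(x)$, it follows from the convexity of $G-\|\cdot\|^2$. Otherwise $N(x)=F(x)$ and $\|z\|<b/2$. Write $v=\sigma u_k+\zeta$ with $\zeta\perp u_k$. The points $x\pm v$ lie in the cylinder $\|z\|\le b$, where $F=2H(s)+2\|z\|^2$. Hence

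$$\max F(x\pm v)\ge F(x)+|F'(x)v|+2\|\zeta\|^2.$$

This suffices if $\|\zeta\|\ge\|v\|/2$. If $|s|\le b/2$, then $F=2\|\cdot\|^2$ at all three points, which also suffices. In the remaining case $|\sigma|-\|\zeta\|\ge\|v\|/3$ and $|H'(s)|\ge b$, so

$$|F'(x)v|\ge2b(|\sigma|-\|\zeta\|)\ge\|v\|^2.$$

Now restore the index and put

$$f(x)=2\|x\|^2+\sum_k\big(N_k(x)-2\|x\|^2\big).$$

On the region $\kappa_{k-1}\le\|x\|\le b_{k+1}/4$, where $\kappa_0=0$, we have $f=N_k-\sum_{i<k}A_i$. Since $b_{k+1}/4\ge\kappa_k+2$, every closed ball of radius 1 lies in one of these regions. So $f$ is continuous and convex, and satisfies (8), a) and b). It is even and vanishes at 0, hence nonnegative. ∎

**Proof of Theorem 2b.** Take all $u_k$ equal to one vector $u$, put $a_k=2b_k\sqrt{\omega(b_k/4)}$, and let the $b_k$ grow fast enough for Lemma 3. For $\|x\|\ge b_k/4$,

$$8a_k^2/b_k=32b_k\,\omega(b_k/4)\le128\|x\|\,\omega(\|x\|),$$

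so $f(x)\le130\,\Phi(\|x\|)$ everywhere. Since $\Phi(b_k/4)\le a_k^2$, we also have $f(a_ku)\le24a_k\Phi^{-1}(a_k^2)$. The functional $f/130$ has the required properties. ∎

**Proof of Theorem 3b.** Use the sequence of 2.3 with $q=7$, and keep only the nonexceptional indices $k\ge2$. Over these, $\sum\varepsilon_k^{n-1}=\infty$. Choose $\eta_k$ with $\varepsilon_k^2\le\eta_k=o(\varepsilon_k)$ and $\sum\eta_k^{n-1}=\infty$. Put $a_k=r_k$ and $b_k=\eta_kr_k$. For retained indices $j<k$,

$$b_k\ge\varepsilon_{k-1}^4r_k=\varepsilon_{k-1}^{-3}r_{k-1},\qquad a_j^2/b_j=r_j/\eta_j\le\varepsilon_{k-1}^{-2}r_{k-1}.$$

So the hypotheses of Lemma 3 hold after finitely many indices are discarded.

The sphere is a Lipschitz image of an $(n-1)$-dimensional cube. That cube can be covered by translates of any finite family of cubes of sufficiently large total volume, as one sees by rounding their sides down to powers of 2. Since every tail of $\sum\eta_k^{n-1}$ diverges, we can therefore choose $u_k$ so that every unit vector $u$ satisfies $\|u-u_k\|\le\eta_k/8$ for infinitely many $k$. For these $k$, Lemma 3 gives $f(r_ku)\le6\eta_kr_k^2=o(r_k^2\varepsilon(r_k))$. ∎

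**4°.** Finally we prove Theorem 4. We may assume that $f$ is normalized, with $\tau=2$ and $\delta(\tau)=1$. Let $\Omega_n$ be the volume of the Euclidean unit ball.

For $n=2$ the assertion is (6). For a Euclidean norm, Kubota's formula and the quermassintegral inequalities ($^{11}$) show that a convex body whose orthogonal projections onto planes have mean area at most $\pi j$ has volume at most $\Omega_nj^{n/2}$. So (4) again follows from (6).

**4.1.** Let $n\ge3$, and suppose that $B$ is not an ellipsoid. Fix an auxiliary Euclidean structure in which $\operatorname{vol}B=\Omega_n$, and put

$$A(\nu)=\operatorname{vol}_{n-1}(B\cap\nu^\perp)/\Omega_{n-1},\qquad\nu\in S^{n-1}.$$

Below, $\nu$ is the outer normal of a hypersurface and $\mathcal K$ is its Gauss curvature. We use three known results.

- **Busemann's intersection inequality** ($^{12}$). The mean of $A^n$ over the sphere is at most $(\operatorname{vol}B/\Omega_n)^{n-1}$. For $n\ge3$, equality holds only for ellipsoids.
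- **The affine isoperimetric inequality** ($^{11}$). A smooth convex body of volume $\Omega_nw^n$ satisfies $\int\mathcal K^{1/(n+1)}dS\le n\Omega_nw^{n(n-1)/(n+1)}$.
- **Andrews' theorem** ($^{13}$). Let a smooth convex body of positive curvature move inward with speed $\chi(\nu)\mathcal K^{1/(n-1)}$, where $\chi$ is smooth and positive. The motion exists, and the body stays smooth and positively curved until it shrinks to a point in finite time.

By the first of these, there is a smooth $\psi>A$ such that the mean $q$ of $\psi^n$ is less than 1. Fix $c_E$ with $q^{1/(n-1)}<c_E<1$. Suppose the theorem fails with this constant. Then for a sequence $j\to\infty$ there are normalized functionals, depending on $j$, with $\operatorname{vol}(j^{-1/2}L_j)>c_E\Omega_n$. After translation, $0\in L_j$.

The sets $j^{-1/2}L_j$ are uniformly bounded. Indeed, take a compact convex subset that contains 0 and has volume greater than $c_E\Omega_n$. Let $d_1\ge\dots\ge d_n$ be the semiaxes of its John ellipsoid. By (6), $d_1d_2\le C$, while the volume bound gives $d_1d_2^{n-1}\ge c$, with $c,C>0$ depending only on $E$. As $n\ge3$, $d_2$ is bounded below and $d_1$ is bounded above.

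By Blaschke's selection theorem, along a subsequence the closures of these sets converge to a convex body of volume at least $c_E\Omega_n$. In its interior choose a smooth body $M_0$ of positive curvature with $\operatorname{vol}M_0>q^{1/(n-1)}\Omega_n$. Then $\sqrt j\,M_0\subset L_j$ for all large $j$ in the subsequence.

**4.2.** Let $M_s$, $0\le s<T$, be the motion of $M_0$ with speed

$$V=\tfrac12\big(\psi(\nu)^2\mathcal K\big)^{1/(n-1)}.$$

Write $\operatorname{vol}M_s=\Omega_nw(s)^n$ and $\beta=2/(n(n-1))$. The Gauss map gives $\int\psi^n\mathcal K\,dS=n\Omega_nq$. By Hölder's inequality and the affine isoperimetric inequality,

$$-n\Omega_nw^{n-1}w'=\int V\,dS\le\frac12\Big(\int\mathcal K^{1/(n+1)}dS\Big)^{1-\beta}\Big(\int\psi^n\mathcal K\,dS\Big)^{\beta}\le\frac n2\,\Omega_n\,q^\beta w^{n-2}.$$

Thus $(w^2)'\ge-q^\beta$. Since $w(0)^2>q^\beta$, we have $T>1$. Fix $s_0$ with $0<s_0<s_0+1<T$.

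Let $\mathrm{II}$ be the second fundamental form at a point $p\in\partial M_s$. Let $\lambda$ be the minimum of $\mathrm{II}(v,v)$ over tangent vectors with $\|v\|=1$ in the norm of $E$. The ellipsoid $\{v\perp\nu:\mathrm{II}(v,v)\le\lambda\}$ lies in $B\cap\nu^\perp$. Comparing volumes gives

$$\lambda\le\big(A(\nu)^2\mathcal K\big)^{1/(n-1)}\le2(1-\eta)V,$$

where $\eta>0$ depends only on $A$ and $\psi$.

Define $U(p)=s$ for $p\in\partial M_s$. As $V>0$, this function is smooth near the compact shell $s_0\le U\le s_0+1$. For a minimizing vector $v$ and all sufficiently small $h$, uniformly on the shell,

$$U(p\pm hv)=U(p)-\frac{\lambda h^2}{2V}+O(h^3)\ge U(p)-h^2.$$

Take $h=j^{-1/2}$ with $j$ large. For $1\le i\le j$, every boundary point of $\sqrt j\,M_{s_0+i/j}$ is then the midpoint of a segment of length 2 in $\sqrt j\,M_{s_0+(i-1)/j}$. Starting from $\sqrt j\,M_{s_0}\subset L_j$, condition (5) and convexity give

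$$\sqrt j\,M_{s_0+i/j}\subset L_{j-i}\qquad(0\le i\le j).$$

For $i=j$ this places a nonempty set inside $L_0=\emptyset$. The contradiction proves Theorem 4. ∎

## CITED LITERATURE

[1] E. S. Levitin, B. T. Polyak, On the convergence of minimizing sequences in constrained extremum problems, *Dokl. Akad. Nauk SSSR*, **168**, No. 5 (1966).

[2] B. T. Polyak, *Dokl. Akad. Nauk SSSR*, **166**, No. 2 (1966).

[3] G. Grelier, M. Raja, On uniformly convex functions, arXiv:2102.03086.

[4] F. Lara, *J. Optim. Theory Appl.*, **192**, 891 (2022).

[5] N. M. Nam, J. Sharkansky, On strong quasiconvexity of functions in infinite dimensions, arXiv:2409.17450.

[6] R. V. Kohn, S. Serfaty, *Comm. Pure Appl. Math.*, **59**, 344 (2006).

[7] X.-J. Wang, Convex solutions to the mean curvature flow, *Ann. of Math.*, **173**, 1185 (2011).

[8] H. Holditch, *Quart. J. Pure Appl. Math.*, **2**, 38 (1858).

[9] G. Nordlander, *Ark. Mat.*, **4**, 15 (1960).

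[10] A. C. Thompson, *Minkowski Geometry*, Cambridge, 1996.

[11] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge, 2014.

[12] H. Busemann, *Pacific J. Math.*, **3**, 1 (1953).

[13] B. Andrews, Motion of hypersurfaces by Gauss curvature, *Pacific J. Math.*, **195**, 1 (2000).
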